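# A Short Proof of the Igelnik–Pao Approximation Theorem for Random Functional-Link Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short proof is given of the theorem of Igelnik and Pao that the random vector functional-link (RVFL) net approximates every continuous function on a cube. An explicit choice of output weights makes the net a Monte-Carlo estimate of a Gaussian smoothing of the target, so that only a mean and a variance remain to be computed. The proof keeps the original sampling distribution and covers every nonzero integrable and square-integrable activation function, including those that are unbounded, discontinuous, or of integral zero. The version for sigmoids is deduced as a corollary. The rate $O(1/\sqrt n)$, also claimed by Igelnik and Pao for Lipschitz targets, is shown to fail in dimensions $d\ge4$, and a valid rate is supplied.**

## I. Introduction

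The aim of this paper is to prove the universal approximation theorem of Igelnik and Pao [1, Theorem 1] by a direct calculation. The theorem concerns nets

$$f_n(x)=\sum_{k=1}^n a_k\,g(w_k\cdot x+b_k),\qquad x\in I^d=[0,1]^d, \tag{1}$$

whose hidden parameters $w_k,b_k$ are drawn at random, so that only the $a_k$ are fitted to the target $f$. It asserts that the mean square error can be made to tend to zero.

The method rests on one substitution. Write $\hat g(\tau)=\int g(t)e^{-2\pi i\tau t}dt$. For any integrable $g$, putting $t=s-u$ gives

$$\int_{\mathbb R}e^{2\pi i\tau u}g(s-u)\,du=\hat g(\tau)\,e^{2\pi i\tau s}. \tag{2}$$

If $\hat g(\tau)\neq0$, a weighted integral over the bias therefore turns a hidden node into a cosine, with no error and no limit. A weighted integral over $w$ turns these cosines into a Gaussian kernel. The random sample in (1) estimates both integrals at once.

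Earlier proofs follow two main routes. The first is the limit-integral method of [1], corrected by Needell, Nelson, Saab, Salanevich, and Schavemaker [2]. Their proof is the closest to the present one, and their weights have the same product form as ours. They approximate $f$ by an integral of truncated cosines, and then recover those cosines by shrinking $g$ to a delta function. This leads to an iterated limit and requires $\int g\ne0$, which excludes the derivatives of the Gaussian listed as examples in [1]. They also assume $g$ bounded. Identity (2) removes the truncated cosine, the second delta function, and the condition on $\int g$.

The second route, outlined informally in [1], starts from a density theorem for deterministic nets [3]–[5]. One then shows that the sample comes close to the parameters of a good net [6], [7], or applies a law of large numbers in a function space [8], [9]. These arguments are brief because the approximation itself is left to the density theorem. The results in [6]–[9] also assume a continuous activation and a distribution of full support, and neither is available in [1]. The proof below uses no density theorem and needs no transfer from deterministic to random nets.

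The ingredients are known. The use of one nonzero value of $\hat g$ is due to Irie and Miyake [10] and underlies Funahashi's proof [3], from which we also take the device of differencing a sigmoid. Averaging random cosines to obtain a Gaussian kernel is familiar from Rahimi and Recht [11]. Smoothing followed by sampling is used for ReLU nets in [12] and [13], and related integral representations appear in [14] and [15]. The contribution here is to observe that a Gaussian-damped Irie–Miyake formula is an absolutely convergent integral over exactly the three variables sampled in [1], and that this alone proves the theorem under its original hypotheses.

Section II states the results. Section III outlines the argument and proves the corollaries. Section IV gives an example and compares the proofs, and Section V concludes. Complete proofs of the theorems are in the Appendix.

## II. Main Results

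The functions $f$ and $g$ are real, and $g$ is Borel measurable. Let $H=\{w\in\mathbb R^d:w_1\ge0\}$ and $W=H\times I^d\times\mathbb R$. A point $\lambda=(w,y,u)\in W$ specifies the node

$$G_\lambda(x)=g\big(w\cdot(x-y)-u\big),$$

whose bias is $b=-w\cdot y-u$. Given $\Omega_n,\alpha_n>0$, draw $\lambda_1,\dots,\lambda_n$ independently and uniformly from the box

$$W_n=\Big([0,\alpha_n\Omega_n]\times[-\alpha_n\Omega_n,\alpha_n\Omega_n]^{d-1}\Big)\times I^d\times[-2\Omega_n,2\Omega_n], \tag{3}$$

of volume $|W_n|=2^{d+1}\alpha_n^d\Omega_n^{d+1}$. This is the measure $\mu_{n,\Omega,\alpha}$ of [1, Theorem 1]. The error on a compact set $K\subset I^d$ is also measured as in [1]:

$$\rho_K(f,f_n)^2=E\,\|f-f_n\|_K^2,\qquad \|h\|_K^2=\int_K h(x)^2dx. \tag{4}$$

We let the boxes exhaust $W$, but slowly:

$$\Omega_n\to\infty,\qquad \alpha_n\Omega_n\to\infty,\qquad |W_n|/n\to0. \tag{5}$$

For example, $\alpha_n=\Omega_n=\log(n+1)$ will do.

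*Theorem 1:* Let $f\in C(I^d)$, let $K\subset I^d$ be compact, and let $g\in L^1(\mathbb R)\cap L^2(\mathbb R)$ not vanish almost everywhere. For any sequence of boxes satisfying (5), there are output weights such that

$$\rho_K(f,f_n)\to0\qquad(n\to\infty).$$

This contains Theorem 1 of [1], where the necessary condition $g\neq0$ is tacit. In addition, $K=I^d$ is allowed, and the same boxes serve for all $f$ and $g$.

The weights are explicit. The function $\hat g$ is continuous, is not identically zero, and satisfies $\hat g(-\tau)=\overline{\hat g(\tau)}$. Hence we can fix $\tau>0$ with $\hat g(\tau)\ne0$. For $\sigma>0$ put

$$F_\sigma(\lambda)=\varphi_\sigma(w)f(y)\psi(u),\qquad 
\varphi_\sigma(w)=2\tau^de^{-\pi\sigma^2\tau^2|w|^2},\qquad 
\psi(u)=\operatorname{Re}\frac{e^{2\pi i\tau u}}{\hat g(\tau)}, \tag{6}$$

and define

$$f_{n,\sigma}(x)=\sum_{k=1}^n a_kG_{\lambda_k}(x),\qquad a_k=\frac{|W_n|}{n}F_\sigma(\lambda_k). \tag{7}$$

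The net in Theorem 1 is $f_{n,\sigma_n}$ for a suitable sequence $\sigma_n$.

The next statement is Corollary 1 of [1], which covers sigmoids. Constant activations must of course be excluded.

*Corollary 1:* The conclusion of Theorem 1 also holds if $g$ is differentiable and nonconstant, with $g'\in L^2(\mathbb R)$.

For a fixed box we obtain an estimate of the form proved in [2].

*Corollary 2:* Under the hypotheses of Theorem 1 or Corollary 1, for every $\varepsilon>0$ there are $\Omega,\alpha,C$, independent of $n$, and output weights such that $\rho_K(f,f_n)^2\le\varepsilon+C/n$ for all $n$.

Theorem 3 of [1] claims the stronger bound $\rho_K(f,f_n)\le C/\sqrt n$ for Lipschitz $f$ and activations of bounded support. That statement is false in general. We record a valid rate and the obstruction.

*Theorem 2:* Let $K$ be a compact subset of the open cube $(0,1)^d$.

(a) If $f$ is Lipschitz and the function $g$ of Theorem 1 has bounded support, then the choices $\alpha_n=1/d$, $\Omega_n=n^{1/(2d+3)}$, $\sigma_n=(\log n)/\Omega_n$ give

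$$\rho_K(f,f_{n,\sigma_n})=O\big(n^{-1/(2d+3)}\log n\big).$$

(b) If $d\ge4$ and $K$ is a ball, there is a Lipschitz $f$ for which $\sqrt n\,\rho_K(f,f_n)$ is unbounded along every sequence of nets (1). This holds for any distribution of the parameters, even if each node has its own locally integrable activation.

## III. Sketch of the Proofs

Theorem 1 follows from three facts, each verified in a few lines in the Appendix. First, the hypotheses $g\in L^1$ and $g\in L^2$ give, respectively, the bounds

$$\int_W|F_\sigma(\lambda)G_\lambda(x)|^p\,d\lambda\le C_p(\sigma)<\infty,\qquad p=1,2,\quad x\in I^d. \tag{8}$$

Second, integration in $u$ and then in $w$ gives exactly the Gaussian smoothing of $f$:

$$\int_WF_\sigma(\lambda)G_\lambda(x)\,d\lambda=S_\sigma f(x):=\int_{I^d}f(y)\,\sigma^{-d}e^{-\pi|x-y|^2/\sigma^2}dy. \tag{9}$$

Third, the net (7) is a sample mean, so its error splits into bias and variance:

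$$\rho_K(f,f_{n,\sigma})^2\le\|f-m_n\|_K^2+C_2(\sigma)\frac{|W_n|}{n},\qquad m_n(x)=\int_{W_n}F_\sigma(\lambda)G_\lambda(x)\,d\lambda. \tag{10}$$

As $n\to\infty$, the right side of the inequality tends to $\|f-S_\sigma f\|_K^2$, which is small for small $\sigma$.

Theorem 2(a) follows by balancing the terms in (10). Part (b) combines a known lower bound for ridge functions with Baire's theorem. Nothing else in the paper depends on that bound.

*Proof of Corollary 1:* Only $\psi$ has to be changed. Since $g$ is everywhere differentiable and $g'$ is locally integrable, $g$ is an indefinite integral of $g'$ [16, Theorem 7.21]. By the Cauchy–Schwarz inequality,

$$|g(t)|\le|g(0)|+\|g'\|_2|t|^{1/2},$$

and $h(t)=g(t+1)-g(t)$ belongs to $L^2$. Moreover $h\ne0$, since otherwise $g'$ would be periodic and square integrable, and $g$ would be constant. As $|\hat h|$ is even, we can fix $\tau>0$ in the support of the measure $|\hat h(\xi)|^2d\xi$.

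Given $\delta>0$, let $A=\{\xi:2\pi|\xi-\tau|\le\delta\}$ and $M=\int_A|\hat h|^2>0$. Let $\eta$ be the inverse Fourier transform of $M^{-1}\mathbf 1_A\overline{\hat h}$. It is bounded and square integrable, and Parseval's identity gives

$$\int\eta(u)h(s-u)\,du=\frac1M\int_A|\hat h(\xi)|^2e^{2\pi i\xi s}d\xi .$$

The right side differs from $e^{2\pi i\tau s}$ by at most $\delta|s|$. Put $\eta_T=\mathbf 1_{[-T,T]}\operatorname{Re}\eta$, with $T$ so large that $\|\operatorname{Re}\eta-\eta_T\|_2\|h\|_2\le\delta$. Then $\psi(u)=\eta_T(u+1)-\eta_T(u)$ is bounded, has bounded support, and satisfies $\psi*g=\eta_T*h$. Therefore

$$\left|\int\psi(u)g(s-u)\,du-\cos2\pi\tau s\right|\le\delta(1+|s|),\qquad s\in\mathbb R. \tag{11}$$

Use this $\tau$ and this $\psi$ in (6). The bounds (8) still hold, because $|w\cdot(x-y)|\le\sqrt d\,|w|$ and the Gaussian $\varphi_\sigma$ absorbs the growth of $g$. By (11), the calculation of (9) holds up to an error of at most

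$$\delta\,\|f\|_\infty\int_H\varphi_\sigma(w)\big(1+\sqrt d\,|w|\big)\,dw .$$

For each $\sigma$, choose $\delta$ so that this is at most $\sigma$. Steps 3 and 4 of the Appendix now apply, with $S_\sigma f$ replaced by a function uniformly within $\sigma$ of it. ∎

*Proof of Corollary 2:* By Steps 3 and 4 of the Appendix, we can choose $\sigma$ and then $N$ so that $\|f-m_N\|_K^2\le\varepsilon$. Inequality (10) does not depend on (5). Apply it with the box $W_N$ for every $n$, and take $C=C_2(\sigma)|W_N|$. ∎

## IV. Use of the Construction

As an example, take $g(t)=te^{-\pi t^2}$. Its integral is zero, so it cannot be normalized as the proofs in [1] and [2] require. Here $\hat g(1)=-ie^{-\pi}$, and (7) becomes

$$a_k=-\frac{2e^\pi|W_n|}{n}\,e^{-\pi\sigma^2|w_k|^2}f(y_k)\sin2\pi u_k .$$

Each weight uses a single value of $f$.

Output weights are more often found by least squares. For every realization of the nodes, the least-squares fit in $L^2(K)$ is at least as accurate as (7). All the upper bounds above therefore hold for that fit too, and its weights depend on the sample only through the pairs $(w_k,b_k)$.

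Table I lists what each proof requires. The transfer arguments yield results in other norms that are not claimed here; the comparison concerns their use as proofs of Theorem 1.

**TABLE I. Ingredients of the Proofs**

| Proof | Added restrictions | Approximation step | Random step |
|---|---|---|---|
| [1] | $\int g\ne0$ | product window, l'Hospital's rule, truncated cosine, second window | variance |
| [2] | $\int g\neq0$, $g$ bounded, modified box | band-limited kernel, truncated cosine, second kernel | variance |
| [6], [7] | $g$ at least continuous, full support | density theorem, continuity in the parameters | probability of hitting neighborhoods |
| [8], [9] | $g$ continuous, full support | density theorem, and duality in [8] | law of large numbers in a function space |
| This paper | none | identity (2), Gaussian integral | variance |

## V. Conclusions and Recommendations

The Igelnik–Pao theorem reduces to the identity (9) and the variance of a sample mean. Apart from Fubini's theorem and dominated convergence, its proof uses only the Fourier transform of the Gaussian and the fact that a nonzero integrable function of one variable has a nonzero Fourier transform.

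The estimate of order $1/\sqrt n$ should be read as a bound on the sampling error for a fixed box. By Theorem 2(b), it does not bound the total error for all Lipschitz targets. We do not claim that the exponent in Theorem 2(a) is sharp, and it would be of interest to find the best exponent for the distribution (3). The product and radial units also considered in [1] are different architectures and have not been treated here.

## Appendix

*Proof of Theorem 1:* The number $\sigma>0$ is fixed until the last step.

*Step 1: The bounds (8) hold.*

We have $|\psi|\le1/|\hat g(\tau)|$. Integrating first in $u$ gives (8) with

$$C_p(\sigma)=\left(\frac{\|f\|_\infty\|g\|_p}{|\hat g(\tau)|}\right)^p\int_H\varphi_\sigma(w)^p\,dw. \tag{12}$$

*Step 2: The identity (9) holds.*

By Step 1 we may integrate in any order. Dividing (2) by $\hat g(\tau)$ and taking real parts gives

$$\int_{\mathbb R}\psi(u)G_\lambda(x)\,du=\cos\big(2\pi\tau\,w\cdot(x-y)\big).$$

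This function and $\varphi_\sigma$ are both even in $w$. With $\xi=\tau w$ and $z=x-y$, it follows that

$$\int_H\varphi_\sigma(w)\cos(2\pi\tau\,w\cdot z)\,dw=\int_{\mathbb R^d}e^{-\pi\sigma^2|\xi|^2}\cos(2\pi\xi\cdot z)\,d\xi=\sigma^{-d}e^{-\pi|z|^2/\sigma^2}.$$

Multiply by $f(y)$ and integrate over $I^d$.

*Step 3: Inequality (10) holds, and its right side tends to $\|f-S_\sigma f\|_K^2$.*

For each $x$, the value $f_{n,\sigma}(x)$ is the average of $n$ independent copies of $Z=|W_n|F_\sigma(\lambda)G_\lambda(x)$, where $\lambda$ is uniform on $W_n$. Here $EZ=m_n(x)$, and $EZ^2\le C_2(\sigma)|W_n|$ by (8). Thus

$$E\big(f(x)-f_{n,\sigma}(x)\big)^2\le\big(f(x)-m_n(x)\big)^2+C_2(\sigma)|W_n|/n .$$

Integration over $K$, whose volume is at most one, gives (10).

By (5), the last term tends to zero and the indicator of $W_n$ tends to one at every point of $W$. Dominated convergence and (9) give $m_n(x)\to S_\sigma f(x)$. Since $|m_n|\le C_1(\sigma)$, this convergence also holds in $L^2(K)$.

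*Step 4: Choice of $\sigma_n$.*

Extend $f$ by zero outside $I^d$. Then

$$S_\sigma f(x)=\int_{\mathbb R^d}f(x+\sigma z)e^{-\pi|z|^2}dz. \tag{13}$$

This is bounded by $\|f\|_\infty$, and it tends to $f(x)$ at each interior point of the cube as $\sigma\to0$. Hence $\|f-S_\sigma f\|_K\to0$.

Let $\sigma_n$ minimize $\rho_K(f,f_{n,\sigma})$ over $\sigma\in\{1,1/2,\dots,1/n\}$. By Step 3, for every integer $j\ge1$,

$$\limsup_{n\to\infty}\rho_K(f,f_{n,\sigma_n})\le\|f-S_{1/j}f\|_K .$$

Letting $j\to\infty$ proves the theorem. ∎

*Proof of Theorem 2(a):* Write $\sigma=\sigma_n$ and take $n$ large. Constants may depend on $f,g,\tau,K,d$. We estimate the smoothing error, the truncation error, and the variance.

Since $K$ has positive distance from the boundary of the cube, the zero extension of $f$ satisfies $|f(x+v)-f(x)|\le C|v|$ for all $x\in K$ and $v\in\mathbb R^d$. By (13), $\|f-S_\sigma f\|_K=O(\sigma)$.

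If $|w|\le\Omega_n/d$, then $|w\cdot(x-y)|\le\Omega_n$. Once $g$ is supported in $[-\Omega_n,\Omega_n]$, it follows that $G_\lambda(x)=0$ for such $w$ and $|u|>2\Omega_n$. So only points with $|w|>\Omega_n/d$ contribute to the integral over $W\setminus W_n$, and

$$|S_\sigma f(x)-m_n(x)|\le C\int_{|w|>\Omega_n/d}\varphi_\sigma(w)\,dw\le C'\sigma^{-d}\exp\left(-\frac{\pi\tau^2\log^2n}{2d^2}\right).$$

This decays faster than every power of $1/n$.

Finally, (12) gives $C_2(\sigma)=O(\sigma^{-d})=O(\Omega_n^d)$. The last term in (10) is therefore $O(\Omega_n^{2d+1}/n)=O(\Omega_n^{-2})$. Together these estimates give $\rho_K(f,f_{n,\sigma})=O(\Omega_n^{-1}\log n)$. ∎

*Proof of Theorem 2(b):* Let $X$ be the Banach space of Lipschitz functions on the ball $K$. Let $e_n(f)$ be the infimum of $\|f-R\|_K$ over all sums $R(x)=\sum_{k=1}^nh_k(v_k\cdot x)$ whose terms are integrable on $K$. We use the following known bound: for $d\ge2$ there is $c>0$ such that

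$$\sup_{\|f\|_X\le1}e_n(f)\ge c\,n^{-1/(d-1)}\qquad\text{for all }n\ge1. \tag{14}$$

It goes back to [17]. In the form stated, it is [18, Theorem 1.1] with $\ell=r=1$, $p=\infty$, $q=2$, after translating and rescaling the ball.

Suppose that $\sqrt n\,e_n(f)$ is bounded for each $f\in X$. Each $e_n$ is continuous on $X$, so the sets

$$X_M=\{f\in X:e_n(f)\le M/\sqrt n\text{ for all }n\},\qquad M=1,2,\dots,$$

are closed and cover $X$. By Baire's theorem, some $X_M$ contains a closed ball, with center $f_0$ and radius $r>0$, say. The difference of two $n$-term sums is a $2n$-term sum. Hence, whenever $\|f\|_X\le1$,

$$r\,e_{2n}(f)\le e_n(f_0+rf)+e_n(f_0)\le2M/\sqrt n .$$

For $d\ge4$ this contradicts (14).

Thus $\sqrt n\,e_n(f)$ is unbounded for some $f\in X$. Extend $f$ to a Lipschitz function on $I^d$ by composing it with the nearest-point projection onto $K$. Every realization of a net with $n$ nodes is an admissible sum $R$, so $\rho_K(f,f_n)\ge e_n(f)$. ∎
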